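# Parity and Constant-Factor Relaxations for Edge Deletion in k-Edge Connected Graphs

Claude

*Autonomous unpublished manuscript*

This article measures relaxations of the k-edge connected subgraph polytope by the weight that they allow one to delete. Let G be a k-edge connected multigraph on n nodes, with k ≥ 2 and nonnegative edge weights. For even k, we prove that the cut relaxation overestimates the deletable weight by a factor of at most 9. For odd k this factor is unbounded, and it stays unbounded after any fixed number of Chvátal rounds. It drops to at most 100 when fewer than n/2 SP-partition inequalities are added. We also show that 2n − 3 cut inequalities, with the trivial ones, imply all cut inequalities within a factor of 3 in the same measure. Hence fewer than 5n/2 nontrivial inequalities, computable in polynomial time, determine the deletable weight within an absolute constant, for all nonnegative weights at once. The proofs give a constant-factor approximation algorithm for deleting a maximum weight edge set while preserving k-edge connectivity.

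**Keywords:** k-edge connected graph; polytope; integrality gap; SP-partition inequality; cross-free family; approximation algorithm

## 1. INTRODUCTION

A survivable network is often designed by starting from a feasible topology and discarding the links that are not needed. The primal routine of a Branch-and-Cut algorithm typically works in this way: it rounds a fractional solution up and then deletes edges. In this article, we ask how much of the saving promised by a linear relaxation can be realized, and which inequalities are needed for the promise to be reliable.

Let $G=(V,E)$ be a $k$-edge connected graph with $n\ge2$ nodes, where $k\ge 2$, and let $w\in\mathbb R_+^E$. The *$k$-edge connected subgraph problem* ($k$ECSP) asks for a $k$-edge connected spanning subgraph of minimum weight. We write $k\mathrm{ECSP}(G)$ for the convex hull of the incidence vectors of its feasible solutions. The *cut relaxation* $P(G,k)$ is given by the *trivial* and the *cut inequalities*

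$$0\le x(e)\le 1\quad (e\in E),\qquad x(\delta(X))\ge k\quad(\emptyset\ne X\subsetneq V).$$

Call $R\subseteq E$ *removable* if $G-R$ is $k$-edge connected. Solving the $k$ECSP amounts to finding a removable set of maximum weight. We say that a polytope $P$ with $k\mathrm{ECSP}(G)\subseteq P\subseteq[0,1]^E$ has *deletion gap* at most $c$ if

$$\mathbf 1-\tfrac1c(\mathbf 1-x)\in k\mathrm{ECSP}(G)\qquad\text{for all }x\in P. \tag{1.1}$$

Subsets of removable sets are removable. So (1.1) holds if and only if, for all $w\ge0$ and $x\in P$, some removable set has weight at least $(w(E)-wx)/c$.

Our starting point is the work of Bendali et al. [2], who develop a Branch-and-Cut algorithm based on cut, partition, $F$-partition, odd path and SP-partition inequalities. Their experiments indicate that even values of $k$ are much easier than odd ones, and that the SP-partition inequalities are particularly important in the odd case. These inequalities go back to Chopra [7]. In [10], Didi Biha and Mahjoub prove an exact form of both observations for series-parallel graphs: $P(G,k)$ is integral for even $k$, and the SP-partition inequalities complete the description for odd $k$.

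We show that, up to a constant deletion gap, the same holds in every graph, and that very few inequalities are needed.

1. If $k$ is even, $P(G,k)$ has deletion gap at most 9 (Theorem 3.1).
2. If $k$ is odd, $P(G,k)$ together with fewer than $n/2$ SP-partition inequalities has deletion gap at most 100 (Theorem 4.1).
3. If $k$ is odd, we determine the deletion gap of $P(G,k)$ in every graph up to a constant factor. It can be $n/2$ or more, and the inequalities of Chvátal rank at most $t$ can leave a gap of at least $n/2^{t+1}$ (Theorem 4.2).
4. At the cost of a further factor of 3, all but at most $2n-3$ cut inequalities can be discarded (Theorems 2.1 and 5.1).

The inequalities are chosen independently of $w$. Both their selection and the rounding take deterministic polynomial time, with $k$ part of the input.

These factors refer to the deleted weight, not to the weight of the remaining subgraph. They are most informative when $G$ is sparse, for instance when it is the support of a fractional solution (Corollary 5.1). We make no claim about the running time of Branch-and-Cut.

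For the weight of the remaining subgraph, Jain [17] gives a factor of 2 relative to $P(G,k)$. This says nothing about the deleted weight when $w(E)\le 2wx$. In [15], Hershkowitz et al. round $P(G,k)$ at no extra cost but lose a constant amount of connectivity. Kumar and Swamy [19] and Nutov [22] reduce the loss to 2 for even $k$ and 3 for odd $k$. We use their theorem as a first step.

The deletion problem has also been studied directly. In [9], DeVos et al. show that, for even $k$, the edges of a $(k+1)$-edge connected graph can be partitioned into a number of removable sets that depends only on $k$. For $k=2$ nine sets suffice; see also Haddadan et al. [14]. Our proof for even $k$ is short, and combines [19] with a two-stage argument of this kind. In [1], Basavaraju et al. give algorithms that are exponential in the number of deleted edges. They identify the cyclic structures that we call rings as the obstacle for odd $k$. If only a cross-free family of cuts has to be respected, the problem is multicommodity flow in a tree, for which Chekuri et al. [5] prove a factor of 4. We know of no earlier factor independent of $k$ for general graphs.

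The closest result to item 4 is that of Klein et al. [18]. They construct a laminar family such that every near-minimum cut is covered by at most eight of its cuts. Our statement concerns all cuts, and its error is proportional to the amount by which the size of the cut exceeds $k$.

The article is organized in six sections. Section 2 selects the cut inequalities. Sections 3 and 4 treat even and odd $k$, respectively. Section 5 combines the results and gives applications, and Section 6 contains concluding remarks.

We end this section with notation. Graphs are undirected and loopless, and may have parallel edges, which are listed explicitly. For disjoint node sets $A$ and $B$, let $[A,B]$ be the set of edges between them and $d(A,B)=|[A,B]|$. For $\emptyset\ne X\subsetneq V$, let $\bar X=V\setminus X$, $\delta(X)=[X,\bar X]$ and $d(X)=|\delta(X)|$. The cut $\delta(X)$ is an *$\ell$-cut* if $d(X)=\ell$, and it is *proper* if $|X|,|\bar X|\ge2$. Its *slack* is $s(X)=d(X)-k$.

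A set $X$ *splits* $U$ if $U\cap X$ and $U\setminus X$ are both nonempty. The cuts $\delta(X)$ and $\delta(U)$ *cross* if $X$ splits both $U$ and $\bar U$. A family in which no two cuts cross is *cross-free*, and has at most $2n-3$ members. We use the identities

$$d(A)+d(B)=d(A\cup B)+2d(A,B)\qquad(A\cap B=\emptyset), \tag{1.2}$$

$$d(S\cap T)+d(S\cup T)=d(S)+d(T)-2d(S\setminus T,\,T\setminus S), \tag{1.3}$$

and the fact that the symmetric difference of two distinct cuts is a cut. For fixed $\alpha$, the cuts of $G$ with at most $\alpha k$ edges can be listed in polynomial time [21].

The substitution $y=\mathbf 1-x$ turns $P(G,k)$ into

$$Q(G)=\{y\in[0,1]^E : y(\delta(X))\le s(X)\text{ for every cut }\delta(X)\}.$$

An edge is *free* if it lies in no $k$-cut. Every $y\in Q(G)$ is supported on free edges.

## 2. A LINEAR NUMBER OF CUT INEQUALITIES

In this section, $k\ge2$ is arbitrary. We show that a greedily chosen cross-free family controls all cuts.

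**Theorem 2.1.** *One can compute in polynomial time a cross-free family $\mathcal L$ of cuts of $G$ with the following property. If $y\in[0,1]^E$ satisfies $y(\delta(X))\le s(X)$ for all $\delta(X)\in\mathcal L$, then $y/3\in Q(G)$.*

**Proof.** List the cuts of slack less than $3k/2$ and scan them in order of nondecreasing slack. Put a cut into $\mathcal L$ if it crosses no cut already there. Then $\mathcal L$ is cross-free, and

$$\text{every }\delta(X)\notin\mathcal L\text{ with }s(X)<3k/2\text{ crosses some }\delta(U)\in\mathcal L\text{ with }s(U)\le s(X). \tag{2.1}$$

Let $\delta(S)$ be a cut and $\sigma=s(S)$. We must show that $y(\delta(S))\le3\sigma$. This is clear if $\delta(S)\in\mathcal L$. If $\sigma\ge k/2$, then $y(\delta(S))\le k+\sigma\le3\sigma$. So suppose that $\delta(S)\notin\mathcal L$ and $\sigma<k/2$.

For a set $U\neq V$ split by $S$, let $m(U)=d(U\cap S,U\setminus S)$. By (1.2),

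$$s(U\cap S)+s(U\setminus S)=s(U)+2m(U)-k. \tag{2.2}$$

By (2.1), $\delta(S)$ crosses a member of $\mathcal L$ of slack at most $\sigma$. Let $T_1$ and $T_2$ be its two sides, and put

$$a_i=2m(T_i)-k,\qquad \tau_i=\max\{\sigma,a_i\}\qquad(i=1,2).$$

Slacks are nonnegative, so (2.2) gives $a_i\ge-\sigma$. Since $m(T_1)+m(T_2)\le d(S)$, we also have $a_1+a_2\le2\sigma$. Consequently

$$\tau_i\le3\sigma<3k/2\qquad\text{and}\qquad\tau_1+\tau_2\le4\sigma. \tag{2.3}$$

Choose $U_i\subseteq T_i$ inclusionwise minimal such that $\delta(U_i)\in\mathcal L$, $s(U_i)\le\tau_i$ and $S$ splits $U_i$. This is possible because $T_i$ has these properties. Let $A_i$ be whichever of $U_i\cap S$ and $U_i\setminus S$ has the smaller slack. By (2.2),

$$2s(A_i)\le\tau_i+2m(U_i)-k. \tag{2.4}$$

As $m(U_i)\le m(T_i)$, this yields $s(A_i)\le(\tau_i+a_i)/2\le\tau_i$.

We claim that $\delta(A_i)\in\mathcal L$. Otherwise, by (2.1) and (2.3), it crosses some $\delta(U)\in\mathcal L$ with $s(U)\le\tau_i$. The set $U$ splits $A_i$, and hence $U_i$. Since $\mathcal L$ is cross-free, $U$ does not split $\bar U_i$. After complementing $U$ if necessary, we have $U\subsetneq U_i$. Now $U$ meets both $A_i$ and $\bar A_i$, so it meets both $A_i$ and $U_i\setminus A_i$. Thus $S$ splits $U$, contrary to the minimality of $U_i$. This proves the claim.

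The $m(U_i)$ edges of $\delta(S)$ that lie inside $U_i$ all belong to $\delta(A_i)$, so their $y$-values add up to at most $s(A_i)$. Every other edge of $\delta(S)$ has value at most 1. The sets $U_1$ and $U_2$ are disjoint, so (2.4) and (2.3) give

$$y(\delta(S))\le s(A_1)+s(A_2)+k+\sigma-m(U_1)-m(U_2)\le\sigma+\frac{\tau_1+\tau_2}{2}\le3\sigma. \qquad ∎$$

## 3. ROUNDING WHEN k IS EVEN

We first give two lemmas that hold for either parity. They rely on the following results. Given a multigraph $H$, weights $w\ge0$ and $x\in P(H,\ell)$, one can find in polynomial time a spanning subgraph of $H$ that is

- **(R1)** $\ell$-edge connected, of weight at most $2wx$ [17];
- **(R2)** $(\ell-2)$-edge connected if $\ell$ is even and $(\ell-3)$-edge connected if $\ell$ is odd, of weight at most $wx$ [19, Theorem 1.1];
- **(R3)** $(\ell-1)$-edge connected, of weight at most $\frac32wx$ [19, Theorem 1.2].

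Every graph counts as 0-edge connected. Result (R3) is used only in Corollary 5.3.

**Lemma 3.1.** *Given $y\in Q(G)$ and $w\ge0$, one can find in polynomial time a set $R\subseteq\operatorname{supp}(y)$ with $w(R)\ge wy$ such that $G-R$ is $(k-2)$-edge connected if $k$ is even, and $(k-3)$-edge connected if $k$ is odd.*

**Proof.** Set the weights outside $\operatorname{supp}(y)$ to zero and apply (R2) to $\mathbf 1-y$. The resulting edge set $F$ satisfies $w(F\cap\operatorname{supp}(y))\le w(\operatorname{supp}(y))-wy$. Take $R=\operatorname{supp}(y)\setminus F$. ∎

The next lemma restores one unit of connectivity. Its second part is the top-down coloring of Cheriyan et al. [6] and Iglesias and Ravi [16], whose proof we include for completeness.

**Lemma 3.2.** *Let $R\subseteq E$, $w\ge0$, $\lambda\ge0$ and $j\ge2$. Suppose that $G-R$ is $\lambda$-edge connected, and that every cut of $G$ with exactly $\lambda$ edges outside $R$ contains at least $j$ edges of $R$. Then one can find in polynomial time a set $R'\subseteq R$ such that $G-R'$ is $(\lambda+1)$-edge connected and*

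*(a) $w(R')\ge\left(1-\frac2j\right)w(R)$;*

*(b) $w(R')\ge\left(1-\frac2{j+1}\right)w(R)$ if $\lambda$ is odd.*

**Proof.** (a) The vector equal to $1/j$ on $R$ and to 1 elsewhere lies in $P(G,\lambda+1)$. Apply (R1) with zero weights outside $R$, and let $R'$ consist of the unused edges of $R$.

(b) No two $\lambda$-cuts of $G-R$ cross. Indeed, if $\delta(S)$ and $\delta(T)$ did, then (1.3) would show that $S\cap T$ and $S\setminus T$ define $\lambda$-cuts of $G-R$, and (1.2) would force $\lambda$ to be even. So the sides of these cuts that avoid a fixed node form a laminar family $\mathcal S$. For $e\in R$, let $\operatorname{top}(e)$ be the smallest member of $\mathcal S\cup\{V\}$ containing both ends of $e$.

We give each edge of $R$ two distinct colors out of $j+1$, in order of nonincreasing $|\operatorname{top}(e)|$. A set $S\in\mathcal S$ *sees* the colors of the edges of $\delta(S)$ colored so far.

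When $e=uv$ is treated, the members of $\mathcal S$ containing $u$ but not $v$ form a chain. Let $S\subset S'$ belong to this chain. Any edge $g\in\delta(S)$ that is already colored lies in $\delta(S')$, since otherwise $\operatorname{top}(g)\subseteq S'\subsetneq\operatorname{top}(e)$. Hence $S'$ sees every color that $S$ sees. So if some sets of the chain miss a color, there is one color that they all miss. Give this color to $e$, do the same for the chain at $v$, and complete to two distinct colors if necessary.

A set $S\in\mathcal S$ receives two colors from the first edge of $R\cap\delta(S)$. It receives a new color from each later edge, until it sees all of them. So in the end it sees all $j+1$ colors. The lightest color class $K$ has weight at most $2w(R)/(j+1)$ and meets $\delta(S)$ for every $S\in\mathcal S$. Take $R'=R\setminus K$. ∎

**Theorem 3.1.** *Let $k\ge2$ be even. Given $y\in Q(G)$ and $w\ge0$, one can find in polynomial time a removable set of weight at least $wy/9$. In particular, $P(G,k)$ has deletion gap at most 9.*

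**Proof.** Take $R$ from Lemma 3.1. Its edges are free, so every cut that meets $R$ has at least $k+1$ edges. Hence a cut with exactly $\lambda<k$ edges outside $R$ contains at least $k+1-\lambda$ edges of $R$. The same holds for every subset of $R$.

Apply Lemma 3.2(a) with $\lambda=k-2$ and $j=3$. Then apply Lemma 3.2(b) with $\lambda=k-1$, which is odd, and $j=2$. Each step keeps at least one third of the weight, and the final set is removable. ∎

## 4. ROUNDING WHEN k IS ODD

Throughout this section, $k=2q+1$ with $q\ge1$. The last step of the preceding proof now fails, because $k-1$ is even. We therefore decompose $G$ along its $(k+1)$-cuts, round in each piece, and combine the results.

### 4.1. Ring Inequalities

A *ring* is a partition $\pi=(V_1,\dots,V_p)$ of $V$, with $p\ge4$, such that each *bundle* $\beta_i=[V_i,V_{i+1}]$ has exactly $q+1$ edges and no other edge joins two different parts. Indices are taken modulo $p$. Let $\delta(\pi)$ be the union of the bundles.

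Any two bundles together form a $(k+1)$-cut, so a removable set contains at most one edge of $\delta(\pi)$. This gives the valid *ring inequality*

$$x(\delta(\pi))\ge\left\lceil\tfrac k2\right\rceil p-1,\qquad\text{that is,}\qquad y(\delta(\pi))\le1. \tag{4.1}$$

It is the SP-partition inequality of [7, 10] in the case where contracting the parts yields a cycle with parallel edges.

Fix a set $Y$ of free edges, and call a $(k+1)$-cut *active* if it meets $Y$. The next two lemmas describe how active cuts cross. They are in the spirit of the description of minimum and minimum-plus-one cuts by Dinitz and Nutov [12], but we prove them directly.

**Lemma 4.1.** *Let $\delta(S)$ and $\delta(T)$ be crossing $(k+1)$-cuts, with $\delta(T)$ active. Put $A=S\cap T$, $B=S\setminus T$, $C=V\setminus(S\cup T)$ and $D=T\setminus S$. Then*

$$d(A,C)=d(B,D)=0,\qquad d(A,D)=d(B,C)=q+1,$$

*and one of the following holds:*

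*(i) $d(A,B)=d(C,D)=q+1$, so that $(A,B,C,D)$ is a ring;*

*(ii) $d(A)=d(B)=k$ or $d(C)=d(D)=k$.*

*If $\delta(S)$ is also active, then (i) holds.*

**Proof.** Since $k+1$ is even, (1.2) shows that $d(A)$, $d(B)$, $d(C)$ and $d(D)$ have the same parity. By (1.3),

$$d(A)+d(C)=2k+2-2d(B,D),\qquad d(B)+d(D)=2k+2-2d(A,C). \tag{4.2}$$

If the four numbers are even, each is at least $k+1$. Then (4.2) shows that each equals $k+1$ and that $d(A,C)=d(B,D)=0$. The other equalities, including (i), follow from (1.2).

Suppose that they are odd. By (4.2), one of $d(A),d(C)$ and one of $d(B),d(D)$ equals $k$. The cut $\delta(T)$ contains a free edge, and it is contained both in $\delta(A)\cup\delta(D)$ and in $\delta(B)\cup\delta(C)$. So neither $d(A)=d(D)=k$ nor $d(B)=d(C)=k$ is possible.

After complementing $S$ if necessary, we thus have $d(A)=d(B)=k$ and $d(C),d(D)\ge k+2$. Now (4.2) gives $d(C)=d(D)=k+2$ and $d(A,C)=d(B,D)=0$, and (1.2) gives $d(A,D)=d(B,C)=q+1$. In this case $\delta(S)\subseteq\delta(A)\cup\delta(B)$ contains no free edge, so it is not active. ∎

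**Lemma 4.2.** *Let $\pi=(V_1,\dots,V_p)$ be a ring with $\delta(\pi)\cap Y\neq\emptyset$. If an active cut crosses $\delta(V_1)$, then $V_1$ can be divided into two sets so as to give a ring with $p+1$ parts.*

**Proof.** Let $\delta(T)$ be the active cut, and let $t_i$ be the number of edges of $\beta_i$ with both ends in $T$. By Lemma 4.1, whenever $\delta(T)$ crosses $\delta(V_i)$, these two cuts share no edge and $t_{i-1}+t_i=q+1$.

Suppose that $0<t_1<q+1$. Then $\beta_1$ has an edge inside $T$ and an edge inside $\bar T$. So $T$ splits $V_2$ as well as $V_1$. Hence $\delta(T)$ crosses $\delta(V_2)$, and $0<t_2<q+1$. Continuing around the ring, we find that $T$ splits every part and that $\delta(T)$ contains no edge of $\delta(\pi)$. Therefore

$$d(T)=\sum_{i=1}^p d(V_i\cap T,V_i\setminus T).$$

By (1.2), each term is at least $q$, with equality only if $V_i\cap T$ and $V_i\setminus T$ both define $k$-cuts. As $\delta(T)$ contains a free edge, some term exceeds $q$. Thus $d(T)\ge4q+1>2q+2=k+1$, a contradiction.

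After complementing $T$ if necessary, we may therefore assume that $t_1=q+1$ and $t_p=0$. In the notation of Lemma 4.1 with $S=V_1$, this means that $\beta_1=[A,D]$ and $\beta_p=[B,C]$. In case (i), $(B,A,V_2,\dots,V_p)$ is the required ring.

In case (ii), one of $\delta(A)$ and $\delta(D)$ is a $k$-cut containing $\beta_1$. Let $e\in Y\cap\beta_h$. The edge $e$ is not in this $k$-cut, so $h\ne1$. The symmetric difference of the $k$-cut with the cut $\beta_1\cup\beta_h$ is a cut that contains $e$ and has at most $k-(q+1)+(q+1)=k$ edges. This is impossible because $e$ is free. ∎

### 4.2. A Reduction Operation

Call a cut *reducing* if it is a proper $(k+1)$-cut that crosses no active cut.

**Lemma 4.3.** *If there is no reducing cut, then either no active cut is proper, or the partition of $V$ into single nodes is a ring.*

**Proof.** Suppose that some active cut is proper. It is not reducing, so it crosses an active cut. By Lemma 4.1 there is a ring $\pi$ with $\delta(\pi)\cap Y\neq\emptyset$. Choose such a ring with as many parts as possible.

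If a part $V_i$ had two or more nodes, then $\delta(V_i)$ would be a proper $(k+1)$-cut, and so it would cross an active cut. Lemma 4.2 would then contradict the choice of $\pi$. ∎

If $\delta(W)$ is reducing, we replace $G$ by the two graphs $G_1$ and $G_2$ obtained by contracting $\bar W$ and $W$, respectively. This resembles operation $\theta_4$ of [11], except that both sides are kept. Every cut of $G_i$ is a cut of $G$. So $G_i$ is $k$-edge connected, and $Y\cap E(G_i)$ consists of free edges of $G_i$. This set plays the role of $Y$ in $G_i$.

Start with $Y$ equal to the set of all free edges of $G$, and repeat the operation as long as possible. We call the resulting graphs *blocks*. A block is *prime* if it has no proper active cut. By Lemma 4.3, the nodes of every other block form a ring of that block, and expanding the contracted nodes gives a ring of $G$. Let $\Pi$ be the set of rings of $G$ obtained in this way.

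The sum of $|V(H)|-2$ over the current graphs $H$ always equals $n-2$, and both graphs produced by an operation have at least three nodes. So the procedure takes polynomial time. As a ring has at least four parts,

$$|\Pi|\le(n-2)/2.$$

### 4.3. The Rounding Procedure

The union of a removable set of $G_1$ and a removable set of $G_2$ need not be removable in $G$. We use a weaker property that is preserved. Call $R\subseteq Y$ *admissible* in $G$ if

- **(A1)** every $(k+1)$-cut contains at most one edge of $R$;
- **(A2)** $G-R$ is $(k-3)$-edge connected;
- **(A3)** for every node $v$ of degree $k+1$ in $G$ and every partition of $V\setminus\{v\}$ into two nonempty sets, at least $q-1$ edges of $G-R$ join the two sets.

Subsets of admissible sets are admissible. If $G-R$ is $(k-1)$-edge connected, then (A2) and (A3) hold. Indeed, by (1.2) in $G-R$, the number of edges in (A3) is at least $\frac12\big(2(k-1)-(k+1)\big)=q-1$.

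**Lemma 4.4.** *Let $\delta(W)$ be a reducing cut, and let $R_i$ be admissible in $G_i$ for $i=1,2$. If $R_1\cap\delta(W)=R_2\cap\delta(W)$, then $R=R_1\cup R_2$ is admissible in $G$.*

**Proof.** We have $R\cap E(G_i)=R_i$, and a cut that does not cross $\delta(W)$ is a cut of $G_1$ or of $G_2$. A $(k+1)$-cut that meets $R$ is active, so it does not cross $\delta(W)$. This gives (A1).

The two contracted nodes have degree $k+1$. By (A3) at these nodes, any set that splits $W$ separates the ends of at least $q-1$ edges of $G-R$ inside $W$, and the same holds for $\bar W$. So a cut crossing $\delta(W)$ has at least $2(q-1)=k-3$ edges in $G-R$. The other cuts are covered by (A2) in $G_1$ and $G_2$. This gives (A2).

For (A3), we may assume that $v\in W$. If the partition of $V\setminus\{v\}$ splits $\bar W$, the previous paragraph supplies $q-1$ edges inside $\bar W$. Otherwise it induces a partition of $V(G_1)\setminus\{v\}$, and (A3) for $R_1$ applies. ∎

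**Lemma 4.5.** *Let $H$ be a prime block, and let $y\in Q(H)$ be supported on $Y$. Then $y/12$ can be written in polynomial time as a convex combination of incidence vectors of sets admissible in $H$.*

**Proof.** Let $w\ge0$ be arbitrary. We construct an admissible set of weight at least $wy/12$.

Take $R\subseteq Y$ from Lemma 3.1. As in Theorem 3.1, a cut with exactly $\lambda<k$ edges outside the current set contains at least $k+1-\lambda$ edges of that set. Apply Lemma 3.2(a) with $\lambda=k-3$ and $j=4$, and then Lemma 3.2(b) with $\lambda=k-2$ and $j=3$. Each step keeps at least half of the weight. We obtain $R'\subseteq Y$ such that $w(R')\ge wy/4$ and $H-R'$ is $(k-1)$-edge connected.

Each node of degree $k+1$ is incident with at most two edges of $R'$. So each edge of $R'$ shares such a node with at most two other edges of $R'$. We can therefore partition $R'$ greedily into three classes, each having at most one edge at every node of degree $k+1$. Since $H$ is prime, every active cut is the cut of such a node. All three classes thus satisfy (A1) and are admissible. The heaviest has weight at least $wy/12$.

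As $w\ge0$ was arbitrary and admissible sets are closed under taking subsets, $y/12$ lies in the convex hull of their incidence vectors. Given a polynomial algorithm of this kind for all $w\ge0$, the decomposition method of Carr and Vempala [4], in the packing form of Lavi and Swamy [20], computes the convex combination in polynomial time. ∎

We now join the convex combinations across the reducing cuts. Gluing convex combinations along small cuts is a familiar device for $k=2$; see, for example, Carr and Ravi [3].

**Theorem 4.1.** *Let $k\ge3$ be odd and $w\ge0$. Let $y\in Q(G)$ satisfy $y(\delta(\pi))\le12$ for all $\pi\in\Pi$. Then one can find in polynomial time a removable set of weight at least $wy/100$. In particular, $P(G,k)$ together with the at most $(n-2)/2$ ring inequalities of $\Pi$ has deletion gap at most 100.*

**Proof.** We first write $y/12$ as a convex combination of admissible sets of $G$. The restriction of $y$ to any graph $H$ of the decomposition lies in $Q(H)$ and is supported on $Y$.

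For a prime block we use Lemma 4.5. In any other block the entries of $y/12$ add up to at most 1. There $y/12$ is a convex combination of the empty set and single edges of $Y$, all of which are admissible.

Suppose that combinations have been found for the graphs $G_1$ and $G_2$ arising from a reducing cut $\delta(W)$. This is a $(k+1)$-cut of both graphs, so by (A1) every set in either combination contains at most one of its edges. Hence, in both combinations:

- the sets meeting $\delta(W)$ in a given edge $e$ have total coefficient $y(e)/12$;
- the sets missing $\delta(W)$ have total coefficient $1-y(\delta(W))/12$.

For each possible intersection with $\delta(W)$, lay out the coefficients of the corresponding sets of $G_1$, and those of $G_2$, as two subdivisions of the same interval. Each piece of the common refinement determines a pair $(R_1,R_2)$. Give $R_1\cup R_2$ the length of that piece as its coefficient.

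By Lemma 4.4 these unions are admissible, and every edge $e$ has total coefficient $y(e)/12$. The number of terms is at most the sum of the two previous numbers, and a common denominator of the coefficients is preserved. Undoing all the reductions therefore takes polynomial time.

The heaviest set $R$ in the final combination is admissible in $G$ and has weight at least $wy/12$. Consider a cut with exactly $\lambda<k$ edges outside $R$. It is not a $k$-cut because $R\subseteq Y$, and it is not a $(k+1)$-cut by (A1). So it contains at least $k+2-\lambda$ edges of $R$. The same holds for every subset of $R$. By (A2), we may now apply Lemma 3.2 three times.

| $\lambda$ | $j$ | Part of Lemma 3.2 | Fraction of the weight kept |
|---|---|---|---|
| $k-3$ | 5 | (a) | $3/5$ |
| $k-2$ | 4 | (b) | $3/5$ |
| $k-1$ | 3 | (a) | $1/3$ |

The resulting set is removable and has weight at least $\frac1{12}\cdot\frac35\cdot\frac35\cdot\frac13\,wy=wy/100$. ∎

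### 4.4. The Need for Ring Inequalities

Let $\rho(G)$ be the largest number of bundles of a single ring that contain a free edge, with $\rho(G)=0$ if $G$ has no ring. The halving argument in part (b) below is of the type used by Chvátal et al. [8].

**Theorem 4.2.** *Let $k\ge3$ be odd and $\rho=\rho(G)$.*

*(a) The deletion gap of $P(G,k)$ is at least $\rho/2$ and at most $\max\{100,5\rho\}$.*

*(b) For every $t\ge0$, the $t$-th Chvátal closure of $P(G,k)$ has deletion gap at least $\rho/2^{t+1}$.*

**Proof.** (a) Let $y\in Q(G)$ and let $\pi$ be a ring. We have $y(\beta_i)+y(\beta_h)\le1$ for $i\ne h$, and $y$ vanishes on all but at most $\rho$ bundles. So $y(\delta(\pi))\le\max\{1,\rho/2\}$. Theorem 4.1 therefore applies to $y/\max\{1,\rho/24\}$, which gives the upper bound.

For the lower bound we may assume that $\rho\ge1$. Take a ring $\pi$ attaining $\rho$, and a set $M$ of $\rho$ free edges from distinct bundles. We claim that $G-M$ is $(k-1)$-edge connected.

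By (1.2), each part $V_i$ induces a $q$-edge connected graph. Each bundle keeps at least $q$ edges, so $\bar V_i$ also induces a $q$-edge connected subgraph of $G-M$. Let $\delta(X)$ be a cut.

- If $\delta(X)$ crosses some $\delta(V_i)$, it has at least $2q=k-1$ edges in $G-M$.
- If $X$ splits no part, then $\delta(X)$ contains two bundles, and the same bound holds.
- Otherwise one side of the cut lies inside a single part. Then $\delta(X)$ contains at most two edges of $M$, and $d(X)\ge k+1$ if it contains any.

This proves the claim. A cut that meets $M$ has slack at least 1, so $|M\cap\delta(X)|\le s(X)+1\le2s(X)$. Hence the vector $y^*$ equal to $1/2$ on $M$ and to 0 elsewhere lies in $Q(G)$. It satisfies $y^*(\delta(\pi))=\rho/2$, whereas removable sets satisfy (4.1).

(b) Chvátal closures commute with the substitution $y=\mathbf 1-x$. Let $Q_t$ be the $t$-th closure of $Q(G)$. It contains $0$ and the unit vector of each free edge. We show that $y\in Q_t$ implies $y/2\in Q_{t+1}$.

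Let $az\le b$ be valid for $Q_t$, with $a$ integral. Then $b\ge0$. If $b\ge1$, we have $ay/2\le b/2\le\lfloor b\rfloor$. If $b<1$, then $a(e)\le0$ for every free edge $e$, so $ay/2\le0=\lfloor b\rfloor$. It follows that $y^*/2^t\in Q_t$, and (4.1) gives the bound. ∎

A cycle on $n\ge4$ nodes with every edge repeated $q+1$ times has $\rho=n$. The partition, $F$-partition and unlifted odd path inequalities of [2] are each obtained from $P(G,k)$ by one rounding step. On this graph, all of them together therefore leave a deletion gap of at least $n/4$.

## 5. CONSEQUENCES

We can now combine the results of the previous sections.

**Theorem 5.1.** *Let $G$ be a $k$-edge connected multigraph on $n\ge2$ nodes, with $k\ge2$. One can compute in polynomial time at most $2n-3$ cut inequalities and, if $k$ is odd, at most $(n-2)/2$ SP-partition inequalities, with the following property. Together with the trivial inequalities, they define a relaxation of $k\mathrm{ECSP}(G)$ whose deletion gap is at most 27 if $k$ is even, and at most 300 if $k$ is odd.*

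**Proof.** Take the cuts of $\mathcal L$ and, for odd $k$, the rings of $\Pi$. If $x$ satisfies these and the trivial inequalities, then $y=(\mathbf 1-x)/3$ lies in $Q(G)$ by Theorem 2.1. For odd $k$ it also satisfies (4.1) for all $\pi\in\Pi$. Apply Theorem 3.1 or Theorem 4.1 to $y$. ∎

The primal routine of [2] rounds up a fractional solution and then deletes edges heuristically. The next result gives a routine of this type with a guarantee. Put $c=9$ for even $k$ and $c=100$ for odd $k$.

**Corollary 5.1.** *Let $x\in P(G,k)$ have support $E_x$, and let $w\ge0$. In polynomial time one can find either a $k$-edge connected spanning subgraph $(V,F)$ with $F\subseteq E_x$ and*

$$w(F)-wx\le\left(1-\tfrac1c\right)\big(w(E_x)-wx\big),$$

*or a lifted SP-partition inequality that is valid for $k\mathrm{ECSP}(G)$ and violated by $x$. The second outcome occurs only for odd $k$.*

**Proof.** The graph $H=(V,E_x)$ is $k$-edge connected. Theorem 3.1 or Theorem 4.1, applied to $H$, gives the first outcome unless $x$ violates the inequality of some ring $\pi=(V_1,\dots,V_p)$ in the family $\Pi$ of $H$.

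In that case, for $e\in E$, let $a(e)$ be the distance on the cycle $V_1,\dots,V_p$ between the parts containing the ends of $e$. The inequality $az\ge(q+1)p-1$ is the lifting described in [2, 7]. It is violated by $x$, because $ax$ is the sum of $x$ over the bundles of $\pi$ in $H$.

To see that it is valid, route each edge of a feasible solution along a shortest path of the cycle. Any two of the $p$ resulting loads add up to at least $k$. So all but the smallest are at least $q+1$, and the total is at least $k+(p-2)(q+1)=(q+1)p-1$. ∎

If $x$ is half-integral, then $w(E_x)\le2wx$, and the first outcome gives $w(F)\le(2-1/c)\,wx$.

The following is a weighted counterpart of the theorem of DeVos et al. [9], with the best possible order of dependence on $k$.

**Corollary 5.2.** *If $k\ge2$ is even, $G$ is $(k+1)$-edge connected and $w\ge0$, then $G$ has a removable set of weight at least $w(E)/(9(k+1))$.*

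**Proof.** If $d(X)\ge k+1$, then $d(X)/(k+1)\le d(X)-k$. So the constant vector $1/(k+1)$ lies in $Q(G)$, and Theorem 3.1 applies. ∎

In a $(k+1)$-regular graph every removable set is a matching, so it contains at most $|E|/(k+1)$ edges.

Finally, the last step of Theorem 3.1 also helps with the usual objective. For unit weights in multigraphs and even $k$, Gabow and Gallagher [13] obtain the ratio $1+1.89/k$; see also [19, Section 1.3]. We lower the coefficient to $16/9<1.78$.

**Corollary 5.3.** *Let $k\ge2$ be even. One can find in polynomial time a $k$-edge connected spanning subgraph of $G$ with at most $\left(1+\frac{16}{9k}\right)\min\{x(E):x\in P(G,k)\}$ edges.*

**Proof.** Let $x$ be an optimal extreme point, $H$ its support graph and $\Phi$ its set of fractional edges. Put $f=|\Phi|$ and $\xi=x(\Phi)$. The fractional entries of $x$ are determined by a laminar family of tight cuts [17], so $f\le2n$. Give weight 1 to the edges of $\Phi$ and weight 0 to the other edges of $H$.

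By (R1), some feasible solution in $H$ uses at most $2\xi$ edges of $\Phi$. It has at most $x(E)+\xi$ edges.

By (R3), there is $R\subseteq\Phi$ with $|R|\ge f-\frac32\xi$ such that $H-R$ is $(k-1)$-edge connected. The edges of $\Phi$ are free in $H$. So Lemma 3.2(b), with $\lambda=k-1$ and $j=2$, gives a removable set of $H$ with at least $|R|/3$ edges. As $H$ has $x(E)-\xi+f$ edges, this yields a feasible solution with at most $x(E)+\frac23f-\frac12\xi$ edges.

Averaging the two bounds with coefficients $\frac13$ and $\frac23$ shows that the better solution has at most $x(E)+\frac49f\le x(E)+\frac89n$ edges. The result follows from $x(E)\ge kn/2$. ∎

## 6. CONCLUDING REMARKS

We have shown that the deletable weight of a $k$-edge connected graph is governed, within an absolute constant, by a cross-free family of cuts and, for odd $k$, by fewer than $n/2$ rings. In this measure the difference between even and odd $k$ observed in [2] is unbounded, and the simplest SP-partition inequalities reduce it to a constant.

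We do not expect the constants 9 and 100 to be best possible. It would also be interesting to know whether Corollary 5.2 has an integral form: for even $k$, can the edges of every $(k+1)$-edge connected graph be partitioned into $O(k)$ removable sets?

Our proofs use the uniformity of the requirement, both in Theorem 2.1 and through (R2). We leave open whether a constant deletion gap can be achieved for general survivability requirements or for node connectivity.

## REFERENCES

[1] M. Basavaraju, P. Misra, M.S. Ramanujan, and S. Saurabh, On finding highly connected spanning subgraphs, arXiv:1701.02853, 2017.

[2] F. Bendali, I. Diarrassouba, A.R. Mahjoub, M. Didi Biha, and J. Mailfert, A branch-and-cut algorithm for the k-edge connected subgraph problem, Networks 55 (2010), 13–32.

[3] R. Carr and R. Ravi, A new bound for the 2-edge connected subgraph problem, Proc IPCO, 1998, pp. 112–125.

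[4] R. Carr and S. Vempala, Randomized metarounding, Random Struct Algorithms 20 (2002), 343–352.

[5] C. Chekuri, M. Mydlarz, and F.B. Shepherd, Multicommodity demand flow in a tree and packing integer programs, ACM Trans Algorithms 3 (2007), Article 27.

[6] J. Cheriyan, T. Jordán, and R. Ravi, On 2-coverings and 2-packings of laminar families, Proc ESA, 1999, pp. 510–520.

[7] S. Chopra, The k-edge connected spanning subgraph polyhedron, SIAM J Discrete Math 7 (1994), 245–259.

[8] V. Chvátal, W. Cook, and M. Hartmann, On cutting-plane proofs in combinatorial optimization, Linear Algebra Appl 114/115 (1989), 455–499.

[9] M. DeVos, T. Johnson, and P. Seymour, Cut coloring and circuit covering, manuscript, Princeton University.

[10] M. Didi Biha and A.R. Mahjoub, k-edge connected polyhedra on series-parallel graphs, Oper Res Lett 19 (1996), 71–78.

[11] M. Didi Biha and A.R. Mahjoub, The k-edge connected subgraph problem I: Polytopes and critical extreme points, Linear Algebra Appl 381 (2004), 117–139.

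[12] Y. Dinitz and Z. Nutov, A 2-level cactus model for the system of minimum and minimum+1 edge-cuts in a graph and its incremental maintenance, Proc STOC, 1995, pp. 509–518.

[13] H.N. Gabow and S.R. Gallagher, Iterated rounding algorithms for the smallest k-edge connected spanning subgraph, SIAM J Comput 41 (2012), 61–103.

[14] A. Haddadan, A. Newman, and R. Ravi, Shorter tours and longer detours: Uniform covers and a bit beyond, Math Program 185 (2021), 245–273.

[15] D.E. Hershkowitz, N. Klein, and R. Zenklusen, Ghost value augmentation for k-edge-connectivity, Proc STOC, 2024.

[16] J. Iglesias and R. Ravi, Coloring down: 3/2-approximation for special cases of the weighted tree augmentation problem, Oper Res Lett 50 (2022), 693–698.

[17] K. Jain, A factor 2 approximation algorithm for the generalized Steiner network problem, Combinatorica 21 (2001), 39–60.

[18] N. Klein, N. Olver, and Z.S. Yeoh, Thin trees for near minimum cuts, arXiv:2605.12669, 2026.

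[19] N. Kumar and C. Swamy, Almost tight additive guarantees for k-edge-connectivity, Proc FOCS, 2025, pp. 205–219; arXiv:2506.20906.

[20] R. Lavi and C. Swamy, Truthful and near-optimal mechanism design via linear programming, J ACM 58 (2011), Article 25.

[21] H. Nagamochi, K. Nishimura, and T. Ibaraki, Computing all small cuts in an undirected network, SIAM J Discrete Math 10 (1997), 469–481.

[22] Z. Nutov, Improved bicriteria approximation for k-edge-connectivity, arXiv:2507.10125, 2025.
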